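# One test set and one reduction per non-dominated point in multi-objective linear integer programming

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Non-dominated set; ϵ-constraint method; Chebyshev scalarization; Algebraic test sets; Gröbner bases

## Abstract

Hartillo-Hermoso, Jiménez-Tafur and Ucha-Enríquez showed that two test sets yield the Pareto frontier $\mathcal N$ of a bi-objective linear integer problem through exactly $|\mathcal N|$ reductions. We obtain the same count for any number $p$ of objectives and with a single test set, assuming that the feasible set is finite and that one feasible point is known. The test set is a Gröbner basis of a Chebyshev problem with doubled costs, and it does not depend on the right-hand side. Every reduction returns a new non-dominated point, although points are never compared with earlier ones. If such comparisons are allowed, $p$ ordinary ϵ-constraint test sets also give the count $|\mathcal N|$. The test sets must be computed beforehand and may be exponentially large.

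## 1. Introduction

An integer program with several objectives rarely has a solution that is best for all of them. One asks instead for the set $\mathcal N$ of *non-dominated points*, the cost vectors that cannot be improved in one entry without a loss in another. Most exact methods obtain $\mathcal N$ from a sequence of single-objective integer programs (IPs), and they are compared by the length of this sequence. Ideally, each IP would deliver a new point. With $p\ge3$ objectives, many IPs typically turn out to be infeasible or return a point that is already known.

In Sylva and Crema (2004), $|\mathcal N|+1$ IPs suffice, but each point found adds binary variables and constraints to all later IPs.

In Dächert and Klamroth (2015), the case $p=3$ is solved with at most $2|\mathcal N|-1$ ϵ-constraint problems, whose size does not grow. For any fixed $p$, the methods of Klamroth, Lacour, and Vanderpooten (2015) and Joswig and Loho (2020) use $O(|\mathcal N|^{\lfloor p/2\rfloor})$ such problems. This order is attained by those methods, owing to a construction of Kaplan, Rubin, Sharir, and Verbin (2008).

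Algebraic methods use the constraint matrix itself. In De Loera, Hemmecke, and Köppe (2009), generating functions enumerate $\mathcal N$ with polynomial delay when the numbers of variables and objectives are fixed. In Blanco and Puerto (2009), Gröbner bases are adapted to partial orders.

Our starting point is Hartillo-Hermoso, Jiménez-Tafur, and Ucha-Enríquez (2020). For $p=2$, their Proposition 3.1 and Theorem 3.2 show that the gap in the first cost between consecutive non-dominated points can be read from a test set. Exactly $|\mathcal N|$ reductions therefore give the frontier. They left the extension of these advantages to more objectives as future work. In Hartillo-Hermoso, Jiménez-Tafur, and Ucha-Enríquez (2024), they present a multi-objective ϵ-constraint algorithm in which test sets select and solve the IPs. We know that communication only through its abstract, which states no bound on the number of IPs.

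We prove that the exact count holds for every $p$. Assume that the feasible set is finite and that a feasible point and the relevant test sets are given.

1. One test set and exactly $|\mathcal N|$ reductions give one efficient solution for each non-dominated point (Theorems 3.2 and 3.3). The reductions to be started from a solution are determined by that solution and the test set alone. Arbitrary ties among costs are allowed.
2. With $p$ ordinary ϵ-constraint test sets, exactly $|\mathcal N|$ reductions again suffice, provided that the points found are stored and consulted (Theorem 3.4).
3. For fixed constraint and cost matrices, the first method needs a bounded number of arithmetic operations between consecutive outputs, whatever the right-hand side (Proposition 5.1). With $|\mathcal N|-1$ additional descents, it needs to store only a constant number of points (Proposition 5.2).

The solver-based bounds quoted above require no preprocessing, whereas ours require Gröbner bases. For $p=2$, our reduced basis has at most one element more than the two test sets in Algorithm 1 of Hartillo-Hermoso et al. (2020) taken together.

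The proof replaces the bi-objective chain of efficient solutions by a rooted tree. For three objectives in general position, the parent rule is the one behind Schnyder's trees on staircase surfaces (see Miller, 2002). We treat ties in the spirit of the generic deformations of Bayer, Peeva, and Sturmfels (1998), and we add objectives one at a time as in Özlen and Azizoğlu (2009). The main new step is to recognize the children of a vertex *before* solving any problem, even when costs are tied. For this we double the costs in a Chebyshev scalarization, so that the parity of a slack can record how a tie is broken.

Section 2 fixes the orderings and test sets. Section 3 contains the main theorems and the algorithm, and Section 4 works through an example. Section 5 bounds time and memory, and Section 6 concludes. The Appendix discusses the size of the test set.

## 2. Preliminaries

We consider

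$$\begin{array}{ll}\min & c_1(x),\dots,c_p(x)\\ \text{s.t.} & Ax=b,\quad x\in\mathbb Z^n_{\ge0},\end{array}\tag{1}$$

where $p\ge2$, $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, and the $c_j$ are linear with integer coefficients. Throughout, the feasible set $\mathcal F$ is finite and non-empty.

Let $C_k$ be the matrix with rows $c_1,\dots,c_k$, and let $C=C_p$. Conditions on $C_0$ are void. Vector inequalities are componentwise, and $u\lneq v$ means $u\le v$ and $u\ne v$. We write $u^+$ for the positive part of $u$, $e_j$ for a unit vector and $\mathbf 1$ for an all-ones vector. A point $x\in\mathcal F$ is *efficient* if no $z\in\mathcal F$ has $Cz\lneq Cx$. The set $\mathcal N$ consists of the cost vectors of the efficient points.

**Notation 1.** We write $z\prec x$ if $(Cz,z)$ is lexicographically smaller than $(Cx,x)$. The ordering $\prec_k$ compares $c_k$ first and breaks ties with $\prec$. These are translation-invariant total orderings of $\mathbb Z^n$, and $\prec_1$ equals $\prec$.

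**Lemma 2.1.** *Let $x,z\in\mathbb Z^n$ and $1\le k\le p$.*

- *(a) If $C_kz\lneq C_kx$, then $z\prec x$.*
- *(b) If $C_{k-1}z=C_{k-1}x$, then $z\prec_kx$ if and only if $z\prec x$.*
- *(c) The following are equivalent: (i) $C_kz\le C_kx$ and $z\prec x$; (ii) $z\prec_jx$ for all $j\le k$; (iii) $C_{k-1}z\le C_{k-1}x$ and $z\prec_kx$.*

*Proof.* Parts (a) and (b), and the implications (i)⇒(ii)⇒(iii), follow from the definitions. Under (iii) we have $C_kz\le C_kx$. If $c_k(z)<c_k(x)$, then $z\prec x$ by (a). Otherwise $z\prec x$ by the definition of $\prec_k$. □

Let $\mathcal E_k$ be the set of $x\in\mathcal F$ for which no $z\in\mathcal F$ satisfies the conditions in (c). By (i),

$$\{x_1^\star\}=\mathcal E_1\subseteq\mathcal E_2\subseteq\dots\subseteq\mathcal E_p=:\mathcal X^\star,$$

where $x_1^\star$ is the $\prec$-least feasible point. By (a), $\mathcal X^\star$ consists of the efficient points that are $\prec$-least among the feasible points with the same costs. Hence $C$ maps $\mathcal X^\star$ bijectively onto $\mathcal N$, and our task is to list $\mathcal X^\star$.

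We use the following Chebyshev problem, a scalarization of the type of Pascoletti and Serafini (1984) applied to the doubled costs:

$$\begin{array}{ll}\max & \mu\\ \text{s.t.} & Ax=b,\quad 2Cx+\mu\mathbf 1+s=\epsilon,\\ & x\in\mathbb Z^n_{\ge0},\quad s\in\mathbb Z^p_{\ge0},\quad \mu\in\mathbb Z.\end{array}\tag{2}$$

Ties are broken in favour of the $\prec$-least $x$. Differences of feasible vectors $(x,s)$ lie in the lattice

$$\Lambda=\{(t,s)\in\mathbb Z^{n+p}: At=0,\ \ 2Ct+s=\gamma\mathbf 1\text{ for some }\gamma\in\mathbb Z\}.$$

Subtracting such a vector increases $\mu$ by $\gamma$. We call it *improving* if $\gamma>0$, or if $\gamma=0$ and $t\succ0$. A *test set* is a finite set $\mathcal T$ of improving vectors such that

$$\text{for every improving } g \text{ there is } h\in\mathcal T \text{ with } h^+\le g^+.\tag{3}$$

This condition involves neither $b$ nor $\epsilon$.

One Gröbner basis computation gives a test set. Eliminating $\gamma$ shows that $\Lambda$ is the integer kernel of a matrix with $m+p-1$ rows. Since $\mathcal F$ is finite and non-empty, $\ker A$ contains no non-zero non-negative vector. By Gordan's theorem, the row space of $A$ contains a vector $a$ with positive entries.

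Choose $M$ so that the weight $(Ma+2\sum_jc_j,\ \mathbf 1)$ is positive. Compare vectors $(x,s)$ by this weight, then by $\prec$ on $x$, and then lexicographically on $s$. This is a term order. The weight equals $p\gamma$ on $\Lambda$, so $g\in\Lambda$ is improving exactly when $g^+$ is greater than $(-g)^+$. The reduced Gröbner basis of the toric ideal of $\Lambda$ consists of binomials with exponents $h^+$ and $(-h)^+$, where $h\in\Lambda$, whose leading monomials generate the initial ideal (Thomas, 1995; Sturmfels, 1996, Chapters 4 and 5). These vectors $h$ satisfy (3).

Fix a test set $\mathcal T$. Let $x\in\mathcal F$, and let $v\in(\mathbb Z_{\ge0}\cup\{\infty\})^p$ have at least one finite entry. To *reduce* $(x,v)$ is to subtract elements of $\mathcal T$, keeping the vector non-negative, until no further subtraction is possible. Infinite entries stay infinite and stand for omitted constraints. We denote the first $n$ entries of the final vector by $\operatorname{red}(x,v)$.

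**Lemma 2.2.** *Reduction terminates. Among the pairs $(z,\mu)\in\mathcal F\times\mathbb Z$ with*

$$2C(z-x)+\mu\mathbf 1\le v,\tag{4}$$

*take the one with largest $\mu$ and, subject to this, $\prec$-least $z$. Then $\operatorname{red}(x,v)=z$. In particular, $\operatorname{red}(x,(0,\infty,\dots,\infty))=x_1^\star$.*

*Proof.* Every vector reached has the form $(z,\ v-2C(z-x)-\mu\mathbf 1)$ for a pair satisfying (4), starting with the pair $(x,0)$. Each subtraction gives a better pair. Since $\mathcal F$ is finite and $\mu$ is bounded above, the process stops.

Suppose that $(z',\mu')$ is better than the current pair $(z,\mu)$. Then $g=(z-z',\ 2C(z'-z)+(\mu'-\mu)\mathbf 1)$ is improving and is at most the current vector. That vector is non-negative, so it also bounds $g^+$, and (3) provides another step.

For $v=(0,\infty,\dots,\infty)$, maximizing $\mu$ amounts to minimizing $c_1$, which gives the last claim. □

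## 3. Main results

We first describe what $\mathcal T$ reveals at a single feasible point.

**Notation 2.** For $x,z\in\mathbb Z^n$, put

$$G_x=\{(t,s)\in\mathcal T: t\le x\},\qquad \phi_x(z)=\begin{cases}2C(z-x)&\text{if } z\prec x,\\ 2C(z-x)+\mathbf 1&\text{otherwise.}\end{cases}$$

For every index $j$ and integer $\alpha$, a check of the two cases gives

$$\phi_x(z)_j\le0\iff z\prec_jx,\qquad\quad \phi_x(z)_j\le2\alpha+1\iff c_j(z-x)\le\alpha.\tag{5}$$

The second equivalence is the reason for doubling the costs.

**Lemma 3.1.** *Let $x\in\mathcal F$.*

1. *If $(t,s)\in G_x$, then $x-t\in\mathcal F$ and $\phi_x(x-t)\le s$.*
2. *If $z\in\mathcal F$, $v\in(\mathbb Z_{\ge0}\cup\{\infty\})^p$ and $\phi_x(z)\le v$, then some $(t,s)\in G_x$ has $s\le v$.*

*Proof.* 1) The point $z=x-t$ is feasible, and $s=2C(z-x)+\gamma\mathbf 1$. Either $\gamma\ge1$, or $\gamma=0$ and $z\prec x$. In both cases $\phi_x(z)\le s$.

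2) The vector $g=(x-z,\phi_x(z))$ is improving and $g^+\le(x,v)$. Apply (3). □

**Theorem 3.1.** *A point $x\in\mathcal F$ lies in $\mathcal E_k$ if and only if no $(t,s)\in G_x$ has $s_1,\dots,s_k\le0$.*

*Proof.* Apply Lemma 3.1 with $v$ equal to $0$ in the first $k$ entries and $\infty$ elsewhere. By (5), such an element exists exactly when some $z\in\mathcal F$ has $z\prec_jx$ for all $j\le k$. □

Next we arrange $\mathcal X^\star$ in a tree. For $x\in\mathcal F$ and $2\le k\le p$, define

$$\begin{aligned}
D_k(x)&=\{C_{k-1}(z-x): z\in\mathcal F,\ z\prec_kx\},\\
U_k(x)&=\{u: u\text{ is a componentwise minimal element of }D_k(x)\text{ and }0\lneq u\},\\
B_k(x)&=\{z\in\mathcal F: C_{k-1}z\lneq C_{k-1}x\}.
\end{aligned}$$

Minimality is taken in all of $D_k(x)$, including its vectors with negative entries. For $u\in U_k(x)$, let $\sigma_k(x,u)$ be the $\prec$-least feasible point $z$ with $C_{k-1}z=C_{k-1}x+u$.

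**Proposition 3.1.** *Let $2\le k\le p$.*

1. *If $x\in\mathcal F$ and $U_k(x)\ne\emptyset$, then $x\in\mathcal E_k$.*
2. *If $x'=\sigma_k(x,u)$, then $x\prec x'$, $c_k(x')<c_k(x)$, and $x$ is the $\prec_k$-least element of $B_k(x')$.*
3. *The map $\sigma_k$ is a bijection from $\{(x,u):x\in\mathcal F,\ u\in U_k(x)\}$ onto $\mathcal E_k\setminus\mathcal E_{k-1}$.*

*Proof.* 1) If $x\notin\mathcal E_k$, then $D_k(x)$ contains a vector $d\le0$, by condition (iii). No $u$ with $0\lneq u$ can then be minimal.

2) Since $0\lneq u$, we have $x\in B_k(x')$, and Lemma 2.1(a) gives $x\prec x'$. Since $u\in D_k(x)$, some feasible $z\prec_kx$ has $C_{k-1}z=C_{k-1}x'$. By Lemma 2.1(b), $x'\preceq_kz\prec_kx$. Together with $x\prec x'$, this forces $c_k(x')<c_k(x)$.

The minimality of $u$ says that

$$w\in\mathcal F,\quad w\prec_kx,\quad C_{k-1}w\le C_{k-1}x'\quad\Longrightarrow\quad C_{k-1}w=C_{k-1}x'.\tag{6}$$

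Thus no element of $B_k(x')$ precedes $x$ in $\prec_k$.

3) Let $x'=\sigma_k(x,u)$. The point $x$ shows that $x'\notin\mathcal E_{k-1}$. Suppose that a feasible $w$ has $w\prec_kx'$ and $C_{k-1}w\le C_{k-1}x'$. Then $w\prec_kx$, so $C_{k-1}w=C_{k-1}x'$ by (6). Lemma 2.1(b) gives $w\prec x'$, contrary to the definition of $x'$. Hence $x'\in\mathcal E_k$.

By 2), the point $x'$ determines $x$ and therefore $u$. So $\sigma_k$ is injective.

Now take any $x'\in\mathcal E_k\setminus\mathcal E_{k-1}$. By Lemma 2.1(b) and condition (iii), it is the $\prec$-least feasible point with its value of $C_{k-1}$. As $x'\notin\mathcal E_{k-1}$, some feasible $z\prec x'$ has $C_{k-1}z\le C_{k-1}x'$. Equality is impossible, so $B_k(x')\ne\emptyset$.

Let $x$ be the $\prec_k$-least element of $B_k(x')$, and put $u=C_{k-1}(x'-x)$, so that $0\lneq u$. Since $x'\in\mathcal E_k$, we have $x'\prec_kx$, and so $u\in D_k(x)$. A smaller vector of $D_k(x)$ would come from an element of $B_k(x')$ preceding $x$ in $\prec_k$. Therefore $u\in U_k(x)$ and $x'=\sigma_k(x,u)$. □

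We call $x$ the *parent* of $\sigma_k(x,u)$. Every element of $\mathcal X^\star\setminus\{x_1^\star\}$ lies in exactly one set $\mathcal E_k\setminus\mathcal E_{k-1}$. It therefore has exactly one parent, which belongs to $\mathcal X^\star$ and precedes it in $\prec$. This makes $\mathcal X^\star$ a tree with root $x_1^\star$.

The definition of $U_k(x)$ refers to the whole feasible set. The next theorem computes it from $G_x$. Put

$$S_k(x)=\{(s_1,\dots,s_{k-1}): (t,s)\in G_x,\ s_k\le0\},$$

and let $V_k(x)$ consist of those componentwise minimal elements of $S_k(x)$ whose entries are all positive. For $v\in\mathbb Z^{k-1}_{\ge0}$, write $\bar v=(v,0,\infty,\dots,\infty)$, a vector with $p$ entries.

**Theorem 3.2.** *For every $x\in\mathcal F$ and $2\le k\le p$:*

1. *$V_k(x)=\{2u+\mathbf 1: u\in U_k(x)\}$.*
2. *If $u\in U_k(x)$ and $v=2u+\mathbf 1$, then $\operatorname{red}(x,\bar v)=\sigma_k(x,u)$.*

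*Proof.* 1) Let $\psi(z)$ consist of the first $k-1$ entries of $\phi_x(z)$, and let

$$\Phi=\{\psi(z):z\in\mathcal F,\ z\prec_kx\}.$$

For $v\in\mathbb Z^{k-1}_{\ge0}$, apply Lemma 3.1 to $\bar v$ and use (5). It follows that $S_k(x)$ has an element $\le v$ exactly when $\Phi$ does.

An integer vector $v$ is a minimal element of a subset of $\mathbb Z^{k-1}$ exactly when that subset has an element $\le v$ and has no element $\le v-e_j$ for any $j$. If all entries of $v$ are positive, the vectors $v$ and $v-e_j$ are non-negative. Consequently, $V_k(x)$ is also the set of minimal elements of $\Phi$ whose entries are all positive.

Let $v=\psi(z)$ be such an element, with $z\in\mathcal F$ and $z\prec_kx$. Since $v_1>0$, (5) shows that $z\prec x$ fails. Thus $v=2u+\mathbf 1$, where $u=C_{k-1}(z-x)\in D_k(x)$ and $u\ge0$. By Lemma 2.1(b), $u\ne0$.

If a feasible $w\prec_kx$ has $C_{k-1}(w-x)\le u$, then $\psi(w)\le v$ by (5), so $\psi(w)=v$. Halving and rounding down gives $C_{k-1}(w-x)=u$. Hence $u\in U_k(x)$.

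Conversely, let $u\in U_k(x)$. Every $z$ with $C_{k-1}(z-x)=u$ satisfies $x\prec z$ by Lemma 2.1(a), and so $\psi(z)=2u+\mathbf 1$. In particular, $2u+\mathbf 1\in\Phi$. If a feasible $w\prec_kx$ has $\psi(w)\le2u+\mathbf 1$, then $C_{k-1}(w-x)\le u$ by (5). Equality holds because $u$ is minimal, and so $\psi(w)=2u+\mathbf 1$. Therefore $2u+\mathbf 1\in V_k(x)$.

2) Let $x'=\sigma_k(x,u)$. For $\bar v$, the constraints (4) are

$$2c_j(z-x)+\mu\le2u_j+1\quad(j<k),\qquad 2c_k(z-x)+\mu\le0.$$

The pair $(x',1)$ satisfies them, by Proposition 3.1(2). Any feasible pair with $\mu\ge1$ has $C_{k-1}(z-x)\le u$ and $c_k(z)<c_k(x)$. The minimality of $u$ gives $C_{k-1}(z-x)=u$. The constraint for $j=1$ then forces $\mu=1$, and the definition of $x'$ gives $x'\preceq z$. Lemma 2.2 completes the proof. □

**Remark 1.** For $p=2$, each vertex has at most one child. The tree is then the path $x_1^\star,x_2^\star,\dots$ in increasing order of $c_1$, and $V_2(x_i^\star)=\{2c_1(x_{i+1}^\star-x_i^\star)+1\}$ for $i<|\mathcal N|$. This is the form taken here by Theorem 3.2 of Hartillo-Hermoso et al. (2020).

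**Algorithm 1.** The Pareto frontier of (1) from one test set.

```
INPUT: a test set T for (2) and a feasible point x0.
x := red(x0, (0, ∞, ..., ∞)).
L := empty list of tasks.
Repeat:
    Output x.
    For k = 2, ..., p and each v in V_k(x):
        add the task (x, k, u) to L, where u = (v − 1)/2.
    If L is empty, stop.
    Remove a task (y, k, u) from L.
    x := red(y, (2u + 1, 0, ∞, ..., ∞)).
```

The *key* of a task $(x,k,u)$ is the word $C_{k-1}x+u$, of length $k-1$. Keys are compared in dictionary order, in which a proper initial segment of a word precedes that word.

**Theorem 3.3.** *Let $p\ge2$ and let $\mathcal F$ be finite and non-empty. Given a test set $\mathcal T$ for (2) and a feasible point, Algorithm 1 outputs every element of $\mathcal X^\star$ once, outputs nothing else, and performs exactly $|\mathcal N|$ reductions. This holds for any order of removal of the tasks. Moreover:*

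1. *If $L$ is a stack, the work between consecutive reductions is $O(n|\mathcal T|+p|\mathcal T|^2)$ arithmetic operations.*
2. *If a task with least key is always removed, $\mathcal N$ is produced in lexicographic order.*

*Proof.* The first reduction gives the root, by Lemma 2.2. By Proposition 3.1 and Theorem 3.2, the tasks created at a vertex correspond bijectively to its children, and each task reduces to its child. So every vertex is produced once, by one reduction.

1) Computing $G_x$ takes $O(n|\mathcal T|)$ operations. An element $(t,s)$ can contribute to $V_k(x)$ only if $k$ is the first index with $s_k\le0$. Testing it for minimality and repetition within $G_x$ takes $O(p|\mathcal T|)$ operations.

2) A task produces the $\prec$-least feasible point whose cost vector begins with its key. Hence distinct tasks have distinct keys. A smaller key gives a $\prec$-smaller point, both when the keys differ at some position and when one is an initial segment of the other.

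After each output and the creation of its tasks, consider the $\prec$-least vertex not yet output. Its parent precedes it and so has been output. Its task is therefore in $L$, and it has the least key. □

Our last theorem in this section uses only ϵ-constraint test sets, which can be much smaller than $\mathcal T$ (Remark 2 in the Appendix). For $1\le k\le p$, let $P_k(\epsilon)$ be the problem

$$\min\{c_k(x): Ax=b,\ C_{k-1}x+s=\epsilon,\ x\in\mathbb Z^n_{\ge0},\ s\in\mathbb Z^{k-1}_{\ge0}\},$$

with ties broken by $\prec$. Its improving vectors are the $(t,-C_{k-1}t)$ with $t\in\mathbb Z^n$, $At=0$ and $t\succ_k0$. Let $\mathcal T_k$ be a finite set of such vectors satisfying (3), for instance the reduced Gröbner basis. As in Lemma 2.2, reduction by $\mathcal T_k$ solves $P_k(\epsilon)$ from any feasible solution.

The idea of selecting ϵ-constraint problems by test sets is due to Hartillo-Hermoso et al. (2020, 2024). What we prove here is the exact count.

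**Theorem 3.4.** *Let $\mathcal F$ be finite and non-empty. Given $\mathcal T_1,\dots,\mathcal T_p$ and a feasible point, $\mathcal X^\star$ can be computed with exactly $|\mathcal N|$ reductions, each solving one problem $P_k(\epsilon)$. The number of remaining arithmetic operations is polynomial in $n$, $p$, $\sum_k|\mathcal T_k|$ and $|\mathcal N|$.*

*Proof.* Obtain $x_1^\star$ by reduction with $\mathcal T_1$. Whenever a point $x$ is output, create one task $(x,k,u)$ for each $k\ge2$ and each distinct $u$ such that $0\lneq u$ and $(t,u)\in\mathcal T_k$ for some $t\le x$.

Repeatedly remove a task $(x,k,u)$ with least key $\kappa=C_{k-1}x+u$. Discard it if some point $w$ already output satisfies

$$w\prec_kx\quad\text{and}\quad C_{k-1}w\lneq\kappa.\tag{7}$$

Otherwise solve $P_k(\kappa)$ by reducing $(x,u)$ with $\mathcal T_k$, and output the solution.

If $(t,s)\in\mathcal T_k$ and $t\le x$, then $s\in D_k(x)$. So every task has $u\in D_k(x)$. Call the task *proper* if $u\in U_k(x)$.

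Every $u\in U_k(x)$ gives a task once $x$ is output. Indeed, $(x-\sigma_k(x,u),\,u)$ is improving, so (3) yields $(t,s)\in\mathcal T_k$ with $(t,s)\le(x,u)$. Minimality forces $s=u$. By (6), a proper task is never discarded. By (6) and Lemma 2.1(b), its solution is $\sigma_k(x,u)$.

It remains to show that every other task is discarded. Suppose that $(x,k,u)$, with key $\kappa$, is the first improper task to be executed. Since $u$ is not minimal in $D_k(x)$, some feasible $z$ satisfies (7). Let $w$ be the $\prec$-least feasible point with $Cw\le Cz$. Then $w\in\mathcal X^\star$ and $w\preceq_kz$, so $w$ also satisfies (7). Hence $w$ has not been output.

Let $w'$ be the first vertex not yet output on the path from the root to $w$. Its proper task is waiting. Since $w'\preceq w$, the word $C_{k-1}w'$ is lexicographically smaller than $\kappa$. The key of the waiting task is an initial segment of $Cw'$. It is therefore either a proper initial segment of $\kappa$, or smaller than $\kappa$ at the first position where they differ. Both cases contradict the choice of $\kappa$.

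Thus exactly the proper tasks are executed. At most $|\mathcal N|\sum_k|\mathcal T_k|$ tasks are created, and each is compared with at most $|\mathcal N|$ points. This gives the bound on the remaining work. □

## 4. A working example

Consider

$$\min\ x_1,\,x_2,\,x_3\qquad\text{s.t.}\quad x_1+x_2+x_3=b,\quad x\in\mathbb Z^3_{\ge0}.$$

All $(b+1)(b+2)/2$ feasible points are efficient, so the only difficulty lies in the ties. Whenever $x_3\ge1$, relaxing the bound on either $x_1$ or $x_2$ by one unit improves the third cost. Following both relaxations from every point would take $1+b(b+1)$ reductions.

For an integer vector $t\in\ker A$, define its *lift* as $\hat t=(t,\phi_0(-t))$. In any instance of (1), this is the componentwise least improving vector of $\Lambda$ with first part $t$. It is therefore enough to check (3) on lifts. Here the following lifts form a test set:

$$\begin{array}{ll}
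h_0=(0,0,0;\ 1,1,1), & h_4=(-1,1,0;\ 3,-1,1),\\
h_1=(1,-1,0;\ -2,2,0), & h_5=(-1,0,1;\ 3,1,-1),\\
h_2=(1,0,-1;\ -2,0,2), & h_6=(0,-1,1;\ 1,3,-1),\\
h_3=(0,1,-1;\ 0,-2,2), & h_7=(-2,1,1;\ 5,-1,-1).
\end{array}$$

For $t=0$, use $h_0$. If $t\succ0$, then $t_i>0>t_j$ for some $i<j$, and the lift of $e_i-e_j$ serves. If $t\prec0$ has just one positive entry $t_j$, and its first non-zero entry is $t_i$, the lift of $e_j-e_i$ serves. In the remaining case $t_2,t_3\ge1$, and $h_7$ serves.

The root is $(0,0,b)$. The set $V_2(x)$ is always empty, because $h_4$ or $h_7$ lies in $G_x$ only when $h_3$ does. The elements of $S_3(x)$ are:

- $(-2,2)$, if $x_1\ge1$;
- $(3,1)$ and $(1,3)$, if $x_3\ge1$;
- $(5,-1)$, if $x_2,x_3\ge1$.

Since $(-2,2)\le(1,3)$, we obtain

$$V_3(x)=\begin{cases}\{(3,1),(1,3)\}&\text{if }x_3\ge1,\ x_1=0,\\ \{(3,1)\}&\text{if }x_3\ge1,\ x_1\ge1,\\ \emptyset&\text{if }x_3=0.\end{cases}$$

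For $b=2$, the five reductions after the first are as follows.

| $x$ | $v$ | $u$ | $\operatorname{red}(x,\bar v)$ |
|---|---|---|---|
| $(0,0,2)$ | $(1,3)$ | $(0,1)$ | $(0,1,1)$ |
| $(0,1,1)$ | $(1,3)$ | $(0,1)$ | $(0,2,0)$ |
| $(0,0,2)$ | $(3,1)$ | $(1,0)$ | $(1,0,1)$ |
| $(0,1,1)$ | $(3,1)$ | $(1,0)$ | $(1,1,0)$ |
| $(1,0,1)$ | $(3,1)$ | $(1,0)$ | $(2,0,0)$ |

At $(1,0,1)$, the vector $h_1$ suppresses the task that would produce $(1,1,0)$ a second time. Without the factor $2$ in (2), the slack parts of $h_1$ and $h_5$ would be $(-1,1,0)$ and $(2,1,0)$. The first would then also suppress the second, and $(2,0,0)$ would be lost.

## 5. Computational cost

We report no experiments, but we give two worst-case bounds. The first concerns the length of the reductions. It uses the exchange argument familiar from proximity theorems (Cook, Gerards, Schrijver, & Tardos, 1986).

**Proposition 5.1.** *Fix $A$, $C$ and $\mathcal T$. There is a constant $K$, independent of $b$, such that every reduction of Algorithm 1 except the first makes at most $K$ subtractions. If $L$ is a stack, the number of arithmetic operations between consecutive outputs is therefore bounded independently of $b$.*

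*Proof.* Only finitely many pairs $(k,u)$ occur, because $2u+\mathbf 1$ is read from $\mathcal T$. Let $x'=\sigma_k(x,u)$ and $d=x'-x$. Write $d'\sqsubseteq d$ if each $d'_i$ lies between $0$ and $d_i$.

We claim that $d$ is $\sqsubseteq$-minimal in $\{d'\in\mathbb Z^n:Ad'=0,\ C_{k-1}d'=u\}$. Otherwise take another $d'\sqsubseteq d$ in this set and put $f=d-d'$. Both $x+f$ and $x'-f$ are feasible, and $C_{k-1}f=0$. If $f\prec_k0$, this contradicts $x\in\mathcal E_k$. If $f\succ_k0$, it contradicts $x'\in\mathcal E_k$. By Dickson's lemma, $d$ therefore ranges over a finite set independent of $b$.

The finitely many elements of $\mathcal T$ are lexicographically positive with respect to $(\gamma,Ct,t)$. So some linear form $\ell$ satisfies $\ell(h)\ge1$ for all $h\in\mathcal T$. By the proof of Theorem 3.2(2), the vectors subtracted during the reduction sum to $(-d,\ 2Cd+\mathbf 1)$. Their number is at most $\ell(-d,\ 2Cd+\mathbf 1)$. The last assertion follows from Theorem 3.3(1). □

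The list $L$ can become long. The reverse search of Avis and Fukuda (1996) dispenses with it, once parents can be computed. By a *descent* we mean a sequence of feasible moves $z\mapsto z-t$, with $(t,s)\in\mathcal T$, that decreases in one of the orderings $\prec_k$.

**Proposition 5.2.** *Given $\mathcal T$ and a feasible point, $\mathcal X^\star$ can be listed without repetition using $|\mathcal N|$ reductions and $|\mathcal N|-1$ descents. Apart from the input and $\mathcal T$, only $O(n+p)$ integers are stored.*

*Proof.* Let $x'\in\mathcal X^\star\setminus\{x_1^\star\}$. Theorem 3.1 identifies the index $k$ with $x'\in\mathcal E_k\setminus\mathcal E_{k-1}$, together with an element $(t,s)\in G_{x'}$ having $s_1,\dots,s_{k-1}\le0$. By Lemma 3.1 and (5), the point $z=x'-t$ satisfies $z\prec x'$ and $C_{k-1}z\le C_{k-1}x'$. Since $x'$ is $\prec$-least for its value of $C_{k-1}$, we have $z\in B_k(x')$.

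Now replace $z$ by $z-t$ for as long as some $(t,s)\in\mathcal T$ gives $z-t\in B_k(x')$ and $z-t\prec_kz$. We show that this descent ends at the parent $x$.

If $z\ne x$, then $x\prec_kz$ by Proposition 3.1(2). Put $r=C_{k-1}(x'-z)$, so that $0\lneq r$, and choose $j<k$ with $c_j(x)<c_j(x')$. The vector $v=2r+\mathbf 1-e_j$ is non-negative, and $\phi_z(x)\le\bar v$. Lemma 3.1 gives $(t,s)\in G_z$ such that $w=z-t$ has $\phi_z(w)\le\bar v$. Thus $w\prec_kz$ and $C_{k-1}(w-z)\le r$. Equality would imply $z\prec w$ and $\phi_z(w)_j=2r_j+1>v_j$. Hence $w\in B_k(x')$, and the descent continues.

Traverse the tree depth first, taking the children of each vertex in a fixed order of their labels $(k,u)$. On returning from $x'$ to $x$, recover the label $(k,C_{k-1}(x'-x))$ and find the next label by nested scans of $\mathcal T$. Each edge costs one reduction and one descent, and the root costs one more reduction. Only a constant number of vectors and indices are held at any time. □

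## 6. Conclusions

For linear integer problems with a finite feasible set, one reduction per non-dominated point is achievable with any number of objectives, once a feasible point and suitable test sets are available. A single Gröbner basis recognizes the chosen efficient representatives, identifies their children in a spanning tree, and computes those children. Distinct subtrees can be processed without exchanging information.

As in the bi-objective case, the cost of computing the basis is the main limitation. We do not claim a running time polynomial in the size of (1), and the constant in Proposition 5.1 may be large. The practical comparison between Algorithm 1 and the method of Theorem 3.4 remains to be made.

## Appendix A. On the size of the test set

In this appendix, $\mathcal T$ is the reduced Gröbner basis for (2). It has the least cardinality among test sets, since every minimal generator of the initial ideal must occur as some $h^+$. We use the lifts defined in Section 4. By (5), a lift $\hat t=(t,s)$ has $s_k\le0$ exactly when $t\succ_k0$.

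For $p=2$, let $\mathcal T_{21}=\mathcal T_2$. Let $\mathcal T_{12}$ be the corresponding test set for minimizing with respect to $\prec_1$ under a bound on $c_2$. These are the two sets in Algorithm 1 of Hartillo-Hermoso et al. (2020), with lexicographic tie-breaking.

**Proposition A.1.** *If $p=2$, then $|\mathcal T|\le|\mathcal T_{12}|+|\mathcal T_{21}|+1$.*

*Proof.* We show that $\hat0=(0,\mathbf 1)$, together with the lifts of the first parts of the elements of both sets, satisfies (3). Let $\hat t=(t,s)$ be any lift. If $s\ge\mathbf 1$, use $\hat 0$.

Otherwise $s_k\le0$ for some $k$, so $t\succ_k0$. Let $j$ be the other index. The set $\mathcal T_{kj}$ provides $t'\succ_k0$ with

$$(t')^+\le t^+,\qquad (-c_j(t'))^+\le(-c_j(t))^+.$$

Its lift $(t',s')$ has $s'_k\le0$, so it remains to show that $s'_j\le s_j^+$.

If $t'\succ0$, then $s'_j=-2c_j(t')\le s_j^+$. If $t'\prec0$, then $k=2$ and $j=1$, and $c_1(t')<0$ by Lemma 2.1(b). Hence $c_1(t)\le c_1(t')<0$, so $t\prec0$ and $s'_1=1-2c_1(t')\le1-2c_1(t)=s_1$. □

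Let $\mathcal G$ be the Graver basis of the lattice $\{(t,Ct):t\in\mathbb Z^n,\ At=0\}$. Every lattice vector $y$ is a sum of elements $g\in\mathcal G$ with $g\sqsubseteq y$ (Graver, 1975). We identify these vectors with their first parts.

**Proposition A.2.** *For every $p\ge2$, $|\mathcal T|\le(|\mathcal G|+1)^{p-1}$.*

*Proof.* We show that the lifts of all sums of at most $p-1$ elements of $\mathcal G$ satisfy (3). Decompose $t$ as above. If $t\succ0$, some summand $g$ has $g\succ0$, and then $\hat g^+\le\hat t^+$.

Otherwise $c_1(t)\le0$. For each of the at most $p-1$ indices $j$ with $c_j(t)>0$, mark a summand on which $c_j$ is positive. Let $t'$ be the sum of the marked summands. Then $(t',Ct')\sqsubseteq(t,Ct)$, and the $j$th slack of the lift of $t'$ is at most $1-2c_j(t')$. This is negative if $c_j(t)>0$, and is at most $1-2c_j(t)$ otherwise. So the positive part of that lift is at most $\hat t^+$. □

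**Remark 2.** An exponential dependence on $p$ does occur. Take $A=(1,\dots,1)$ and $C=I_p$. For $S\subseteq\{2,\dots,p\}$, let $g_S$ be the lift of $\sum_{j\in S}(e_j-e_1)$, and let $h=(t,s)\in\mathcal T$ satisfy $h^+\le g_S^+$.

If $\gamma=0$, then $t\succ0$ and $t_1\le0$ give $t_1=0$, while $s_j\le1$ gives $t_j\ge0$ for $j\ge2$. This forces $t=0$, which is impossible. So $\gamma\ge1$, and the inequalities $s_j\le0$ for $j\in S$ force $t^+=\sum_{j\in S}e_j$. Hence $|\mathcal T|\ge2^{p-1}$.

In contrast, the $\binom p2$ vectors $e_i-e_j\succ_k0$, with their slacks, form a test set $\mathcal T_k$. For this family, Theorem 3.4 needs only $O(p^3)$ test vectors.

## References

Avis, D., & Fukuda, K. (1996). Reverse search for enumeration. *Discrete Applied Mathematics, 65*, 21–46.

Bayer, D., Peeva, I., & Sturmfels, B. (1998). Monomial resolutions. *Mathematical Research Letters, 5*, 31–46.

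Blanco, V., & Puerto, J. (2009). Partial Gröbner bases for multiobjective integer linear optimization. *SIAM Journal on Discrete Mathematics, 23*, 571–595.

Cook, W., Gerards, A. M. H., Schrijver, A., & Tardos, É. (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming, 34*, 251–264.

Dächert, K., & Klamroth, K. (2015). A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. *Journal of Global Optimization, 61*, 643–676.

De Loera, J. A., Hemmecke, R., & Köppe, M. (2009). Pareto optima of multicriteria integer linear programs. *INFORMS Journal on Computing, 21*, 39–48.

Graver, J. E. (1975). On the foundations of linear and integer linear programming I. *Mathematical Programming, 9*, 207–226.

Hartillo-Hermoso, M. I., Jiménez-Tafur, H., & Ucha-Enríquez, J. M. (2020). An exact algebraic ϵ-constraint method for bi-objective linear integer programming based on test sets. *European Journal of Operational Research, 282*, 453–463.

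Hartillo-Hermoso, M. I., Jiménez-Tafur, H., & Ucha-Enríquez, J. M. (2024). Multi-objective linear integer programming based in test sets. *Discrete Mathematics Days*, Alcalá de Henares.

Joswig, M., & Loho, G. (2020). Monomial tropical cones for multicriteria optimization. *SIAM Journal on Discrete Mathematics, 34*, 1172–1191.

Kaplan, H., Rubin, N., Sharir, M., & Verbin, E. (2008). Efficient colored orthogonal range counting. *SIAM Journal on Computing, 38*, 982–1011.

Klamroth, K., Lacour, R., & Vanderpooten, D. (2015). On the representation of the search region in multi-objective optimization. *European Journal of Operational Research, 245*, 767–778.

Miller, E. (2002). Planar graphs as minimal resolutions of trivariate monomial ideals. *Documenta Mathematica, 7*, 43–90.

Özlen, M., & Azizoğlu, M. (2009). Multi-objective integer programming: A general approach for generating all non-dominated solutions. *European Journal of Operational Research, 199*, 25–35.

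Pascoletti, A., & Serafini, P. (1984). Scalarizing vector optimization problems. *Journal of Optimization Theory and Applications, 42*, 499–524.

Sturmfels, B. (1996). *Gröbner bases and convex polytopes*. University Lecture Series 8. American Mathematical Society.

Sylva, J., & Crema, A. (2004). A method for finding the set of non-dominated vectors for multiple objective integer linear programs. *European Journal of Operational Research, 158*, 46–55.

Thomas, R. R. (1995). A geometric Buchberger algorithm for integer programming. *Mathematics of Operations Research, 20*, 864–884.
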